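# Price-Independent Competitive Ratios for Online Placement of Geo-distributed Machine Learning Jobs under Volume Discounts

Claude

*Autonomous unpublished manuscript*

**Abstract**—A broker for geo-distributed machine learning (ML) jobs must place workers and parameter servers online, paying for data transfer, volume-discounted resources, deployment and communication. Li et al. formulated this task as a mixed integer program and stated a competitive ratio that depends on prices and data volumes and can be arbitrarily large. We give randomized polynomial-time algorithms for the same program whose ratios, against an oblivious adversary, are independent of prices, data volumes and the time horizon. Suppose there are $R$ data centers, $K$ resource types and at most $I$ concurrent jobs, and let $N=RKI$. The ratio is $O(\log R\log N+\mu)$ if a parameter server needs at most $\mu$ times as much of each resource as a worker. It is $O(\log^3R\log N)$ if transfer prices form a metric. With neither assumption it is $O(\log R\,(\sqrt{R\log N}+\log N))$. For bounded $\mu$, the first bound is optimal as a function of $N$ up to a factor $O(\log\log N)$. With neither assumption, a polylogarithmic ratio in polynomial time would give randomized quasi-polynomial algorithms for NP.

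**Index Terms**—Geo-distributed Machine Learning; Competitive Analysis; Volume Discounts; Randomized Rounding

## 1 Introduction

A geo-distributed ML job trains on data that keep arriving at many data centers (DCs). Its workers process the data and exchange updates with a parameter server (PS). Cloud providers lower their unit prices for large orders, so a broker can save money by steering many jobs to the same DCs. This couples the jobs to one another, while the cost of deploying a job at a new DC couples the time slots.

Li, Zhou, Jiao, Wu, Deng and Li [1] introduced this problem. Their main result [1, Theorem 5] states the competitive ratio
$$\big(2+(1+\epsilon)\ln(1+1/\epsilon)\big)(\varrho_1+\varrho_2+\varrho_3+\varrho_4).$$
The four terms scale with the transfer prices, resource prices, deployment costs and parameter traffic. Each also involves $R+1$ times the ratio of a worker's capacity to the smallest local data volume, so the bound diverges when one DC has little data. Moreover, it cannot hold without some normalization of prices. A change of currency sends $\varrho_1,\varrho_2,\varrho_3$ to zero, and with light parameter traffic the expression drops below 1.

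This leaves a basic question: *what ratio can a broker guarantee for all prices, all data volumes and all horizons?* With $N$ and $\mu$ as in the abstract, we prove the following for the program of [1].

| Assumption | Ratio in polynomial time (Theorem 4) | Lower bound (Theorem 1) |
|---|---|---|
| PS at most $\mu$ times a worker | $O(\log R\log N+\mu)$ | $\Omega(\log^2N/\log\log N)$ |
| Metric transfer prices | $O(\log^3R\log N)$ | $\Omega(\log^2N/\log\log N)$ |
| None | $O(\log R\,(\sqrt{R\log N}+\log N))$ | $2^{\log^{1-\gamma}N}$ for fixed $\gamma>0$ (conditional) |

The lower bounds use instances with $N=R^{O(1)}$. The simulation settings of [1] have $\mu\le16$. Our contributions are as follows.

*First,* we give a convex relaxation in which all jobs share a fractional purchase of each discount. Solved online, it loses a constant factor in per-slot cost and $O(\log R)$ in deployment cost.

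*Second,* we round all jobs with one random clock per DC, which preserves the sharing. A job needs its workers and PS to be cheap and also close together. In a metric, we correlate the clocks so that such pairs appear at polylogarithmic loss.

*Third,* we remove the dependence on the horizon. A job meets infinitely many data patterns, but polynomially many backup requirements cover all of them.

*Last,* we prove the lower bounds in the table.

The program of [1] lets a deployed image stay at a DC for free, and it requires only a prescribed number of workers to communicate with the PS. Our upper bounds do not rely on free retention, and they hold when a kept image consumes resources. For metric prices they also hold when every worker that processes data must communicate.

Sec. 2 discusses earlier work, and Sec. 3 gives the model and the lower bounds. Sec. 4 presents the fractional algorithm. Sec. 5 presents the rounding and the main theorem, and Sec. 6 concludes.

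## 2 Related Work

**ML job placement.** The closest work is [1]. Later schedulers for PS jobs optimize utility or completion time within a cluster [2], [3]. We know of no earlier price-independent guarantee for the brokerage problem.

**Online covering and facility location.** Products of two logarithms are known for online set cover [4], non-metric facility location [5], [6], and set cover with service costs [7]. Doron-Arad and Naor [8] and Levin [9] proved unconditional randomized lower bounds for set cover. Levin's bound is tight up to doubly logarithmic factors. These problems have neither concave costs shared among separately deployed jobs nor costs that depend on a pair of chosen sites.

**Regularization.** We use the shifted entropy of Buchbinder, Chen and Naor [7], as does [1], with the usual Bregman potential of mirror descent (see, e.g., [10]). Our relaxation of the discounts is a Lovász extension, as in offline submodular cost allocation [11].

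**Rounding.** One threshold for a facility and all its connections is used in [5]. Exponential clocks for time-varying solutions appear in [7], [12], and filtering is due to Lin and Vitter [13]. The square-root loss for arbitrary pairs parallels the Min-Rep rounding of [14]. Our metric clocks use Cohen's least-element lists [15] as hub labels, in the spirit of [16]. They group pairs by fractional mass, as in set connectivity [17].

## 3 Models and Formulation

### 3.1 Broker Model and Notation

There are $R\ge2$ DCs and $K$ resource types. Moving a unit of data from $r$ to $r'$ costs $d^{rr'}\ge0$, with $d^{rr}=0$. We call $d$ *metric* if it is symmetric and satisfies the triangle inequality.

Each job is active during an interval of slots. The set of jobs active in slot $t$ is $I_t$, and $I$ is a known upper bound on $|I_t|$. On arrival, job $i$ reveals:

- its worker capacity $P_i>0$, traffic per worker $B_i\ge0$, and deployment cost $c_i>0$;
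- the amounts $n_{ik},m_{ik},h_{ik}\ge0$ of resource $k$ used by a worker, by the PS, and by a kept image.

Let $\mu\in[0,\infty]$ be the least number with $m_{ik}\le\mu n_{ik}$ for all $i,k$. At the start of slot $t$, the broker learns the data volume $D_i^j\ge0$ of each active job at each DC $j$. We omit $t$, and later $i$, when they are clear.

For each active job, the broker chooses a set $V_i$ of DCs that hold the image, and a PS location $p_i\in V_i$. It also chooses integers $0\le g_i^r\le y_i^r$ that vanish outside $V_i$. Here $y_i^r$ counts the workers at $r$, and $g_i^r$ counts those *linked* to the PS. Finally it chooses flows $q_i^{jr}\ge0$. The constraints are
$$\sum_rq_i^{jr}=D_i^j,\qquad \sum_jq_i^{jr}\le P_iy_i^r,\qquad \sum_rg_i^r\ge\varpi_i:=\Big\lceil\sum_jD_i^j/P_i\Big\rceil .$$
We call these constraints *rule A*. *Rule B* also requires $\sum_jq_i^{jr}\le P_ig_i^r$, so that only linked workers process data. Inactive jobs have $V_i=\emptyset$.

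### 3.2 Cost Structure

Renting $u$ units of resource $k$ at $r$ for one slot costs
$$F_k^r(u)=\min\{a_k^ru,\ b_k^ru+e_k^r\},\qquad a_k^r\ge b_k^r\ge0,\quad e_k^r\ge0.$$
This function is nondecreasing, concave and subadditive. A concave tariff with several breakpoints is a sum of such functions, so it can be treated as several resource types. The four costs of slot $t$ are
$$C_1=\sum_{i,j,r}d^{jr}q_i^{jr},\qquad C_2=\sum_{r,k}F_k^r\Big(\sum_i\big(n_{ik}y_i^r+m_{ik}\mathbf 1[p_i=r]+h_{ik}\mathbf 1[r\in V_i]\big)\Big),$$
$$C_3=\sum_ic_i\,|V_i(t)\setminus V_i(t-1)|,\qquad C_4=\sum_{i,r}B_id^{rp_i}g_i^r .$$
We call $C_1+C_4$ the *network cost* and $C_2$ the *rent*.

### 3.3 The Cost Minimization Problem and Its Hardness

The goal is to minimize $\sum_{t\le T}(C_1+C_2+C_3+C_4)$. Let OPT be the offline optimum. An algorithm is $\rho$-competitive if its expected cost is at most $\rho\cdot\mathrm{OPT}$ on every input fixed in advance.

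Rule A with $h=0$ is program (8) of [1], with its big-$M$ constants large enough not to bind. The variable $v_i^r$ there is the indicator of $V_i$. An unlinked worker is one whose connection is assigned to its own DC at zero cost.

**Theorem 1.**

(i) *There are instances with arbitrarily large $R$, $K=R^{O(1)}$, $I=1$, $d=0$, $h=0$ and $\mu=0$ on which every randomized online algorithm, under either rule, has ratio $\Omega(\log^2R/\log\log R)$.*

(ii) *Under rule A with $h=0$ and unrestricted $d$ and $\mu$, no randomized polynomial-time algorithm has ratio $2^{\log^{1-\gamma}N}$ for a fixed $\gamma>0$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog}n})$. This holds even for $T=1$.*

*Proof.* (i) We encode online set cover in the price list. A set cover bound of this order is due to Levin [9]. We need the set system to be fixed before the requests are drawn, so we include a construction.

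*The set system.* Let $\kappa$ be large, $Q=2\kappa^2$ and $\kappa'=\lfloor\kappa/\log_2Q\rfloor$. By random choice and a union bound, there is a family $\mathcal A$ of $2^{O(\kappa)}$ subsets of $\mathbb Z_Q$ with the following property. For any two disjoint sets of size at most $\kappa$, some member of $\mathcal A$ avoids the first and contains the second.

The sets are indexed by $(x,\sigma)\in\{0,1\}^\kappa\times\mathbb Z_Q^{\kappa'}$. An element consists of a stage $s\le\kappa'$, a hypercube edge $(x,x')$ with $x\le x'$, two prefixes in $\mathbb Z_Q^{s-1}$, a shift $\tau\in\mathbb Z_Q$, and some $A\in\mathcal A$. It is covered by:

- each $(x,\sigma)$ where $\sigma$ has the first prefix and $\sigma_s\in A$;
- each $(x',\sigma)$ where $\sigma$ has the second prefix and $\sigma_s-\tau\notin A$.

There are $R\in[2^\kappa,4^\kappa]$ sets and $K=2^{O(\kappa)}$ elements.

Draw independent uniform $\tau_{s,l}\in\mathbb Z_Q$ for $s\le\kappa'$ and $0\le l\le\kappa$. The *true label* of $x$ has $s$-th digit $\tau_{s,0}+\sum_{l\ge1}x_l\tau_{s,l}$. Stage $s$ has rounds $l=1,\dots,\kappa$. Round $l$ requests every stage-$s$ element with an edge in direction $l$, the true prefixes, and shift $\tau_{s,l}$. The $2^\kappa$ sets with true labels cover all requests.

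Fix a deterministic algorithm and a stage $s$. Let the *list* $X_x$ contain the $s$-th digits of the purchased sets $(x,\sigma)$ whose first $s-1$ digits are true. Let $\Sigma$ be the total size of the lists at the end of the stage.

Before round $l$, all but at most $\Sigma/\kappa$ of the $2^{\kappa-1}$ edges in direction $l$ have both lists of size at most $\kappa$. The lists at that time are independent of $\tau_{s,l}$. So for each such edge, $X_x$ and $X_{x'}-\tau_{s,l}$ are disjoint with probability at least $1/2$. In that case some requested element is uncovered, and one of the two lists must grow. Summing over the rounds,
$$\mathbb E\Sigma\ge\frac\kappa2\Big(2^{\kappa-1}-\frac{\mathbb E\Sigma}\kappa\Big),\qquad\text{so}\qquad \mathbb E\Sigma\ge\kappa2^\kappa/6 .$$
The value $\tau_{s,0}$ is independent of the final lists. Hence, in expectation, at least $\kappa2^\kappa/12$ purchased sets have their first false digit in position $s$. Summing over $s$, the algorithm buys at least $\kappa\kappa'2^\kappa/12$ sets in expectation.

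*The encoding.* Use one DC per set and one resource per element. There is one job, with $P=c=n_k=1$ and $m_k=0$. Put $\Lambda=K^2$ and
$$F_k^r(u)=\gamma_{rk}\min\{\Lambda^{-k}u,\Lambda^k\},$$
where $\gamma_{rk}=\Lambda^{-K-1}$ if set $r$ covers element $k$, and $\gamma_{rk}=\Lambda^{-K}$ otherwise. A request for element $e\in[K]$ becomes a phase of $\Lambda^{K-e}$ slots, each with $\Lambda^{2e}$ units of data.

We have $F_k^r(\Lambda^{2e})=\gamma_{rk}\Lambda^{e-|k-e|}$. So running the phase at one covering DC costs at most $K/\Lambda$ in rent. There are at most $K$ phases, and therefore $\mathrm{OPT}\le2^\kappa+1$.

If a broker uses no covering DC during the phase, then by subadditivity resource $e$ alone costs at least 1. Now buy every set where the broker deploys, and one more set after each phase whose element remains uncovered. This is an online set cover algorithm that pays no more than the broker. Yao's principle gives the ratio $\kappa\kappa'/24=\Omega(\log^2R/\log\log R)$.

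(ii) In Min-Rep, each side of an $n$-vertex bipartite graph is partitioned into groups. One seeks a smallest vertex set that induces an edge between every two adjacent groups. For each fixed $\gamma>0$, approximation within $2^{\log^{1-\gamma}n}$ is NP-hard under quasi-polynomial reductions [18].

Use one DC per vertex, and a source DC. Transfers are free from the source and along edges, and cost $n$ between other distinct DCs. Resource 0 costs $\min\{u,1\}$ everywhere. Each group has its own resource, which is free in the group and costs $nu$ elsewhere.

For every adjacent pair of groups, create a job with one unit of data at the source, $P_i=B_i=1$ and $c_i=1/(2I)$. Its worker needs one unit of resource 0 and one of the left group's resource. Its PS needs one unit of resource 0 and one of the right group's resource.

A Min-Rep solution of size $s$ gives a placement of cost at most $s+1$. Conversely, if a placement costs $C<n$, its occupied DCs form a Min-Rep solution of size at most $C$. If $C\ge n$, take all vertices. Since $N=n^{O(1)}$, the claim follows. ∎

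### 3.4 Algorithmic Idea

- **Step 1** (Sec. 4). We view each DC as an interval of levels. The relaxation buys each discount up to some level, and each job occupies an initial segment of the levels. A deterministic regularized algorithm solves it online.
- **Step 2** (Sec. 5). We draw one random level $\theta_r$ for each DC, shared by all jobs and all slots. A job may use $r$ if its segment reaches $\theta_r$. A fallback handles the rare failures.

Throughout, $\epsilon=1/(192R)$ and $\eta=\ln(1+1/\epsilon)=O(\log R)$.

## 4 An Online Fractional Algorithm

### 4.1 The One-shot Problems

Fix a slot. For each $r,k$, introduce a discount level $\zeta_k^r\ge0$. Put $\pi_k^r(\theta)=b_k^r$ for $\theta\le\zeta_k^r$, and $\pi_k^r(\theta)=a_k^r$ otherwise. For every $\theta$,
$$F_k^r(u)\le e_k^r\mathbf 1[\theta\le\zeta_k^r]+u\,\pi_k^r(\theta).\tag{1}$$
For a job and a resource vector $\phi\in\{n,m,h\}$, define
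$$f_r^\phi(\theta)=\sum_k\phi_k\pi_k^r(\theta),\qquad \bar f_r^\phi(x)=\int_0^xf_r^\phi=\sum_k\phi_k\big(b_k^rx+(a_k^r-b_k^r)(x-\zeta_k^r)^+\big).$$
Both are nondecreasing. The second is jointly convex and positively homogeneous in $(x,\zeta)$.

A job has one *task* $j$ for each DC with $D^j>0$, of size $w_j=D^j/P$. The communication weights $\beta$ depend on the rule.

- Under rule A, if $\varpi\ge1$, we add a task 0 with $w_0=\varpi$, no data and $\beta_0=B$. All other $\beta_j$, and $\beta_*$, are zero.
- Under rule B there is no task 0, and $\beta_j=\beta_*=B$.

The job has the following variables in $[0,1]$. The variable $v_r$ represents the image at $r$, and $s_p$ the PS at $p$. The variable $x_{jrp}$ places task $j$ at $r$ with the PS at $p$. The variable $o_{rp}$ pays for rounding up the number of workers at $r$ in that case. Write $x_{jr}=\sum_px_{jrp}$ and $o_r=\sum_po_{rp}$. The constraints are
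$$\sum_ps_p=1,\qquad \sum_rx_{jrp}=s_p,\qquad x_{jrp}\le o_{rp},\qquad o_r\le v_r,\qquad s_r\le v_r.\tag{2}$$
The cost of job $i$ is
$$S_i=\sum_{j,r,p}(D^jd^{jr}+\beta_jw_jd^{rp})x_{jrp}+\beta_*\sum_{r,p}d^{rp}o_{rp}+\sum_r\Big(\sum_jw_j\bar f_r^n(x_{jr})+\bar f_r^n(o_r)+\bar f_r^m(s_r)+\bar f_r^h(v_r)\Big).$$
The slot cost is the convex function $S=S_0+\sum_{i\in I_t}S_i$, where $S_0=\sum_{r,k}e_k^r\zeta_k^r$. Inactive jobs have $v=0$.

**Lemma 1.** *Every feasible placement yields a point satisfying (2) with $v_{ir}=\mathbf 1[r\in V_i]$ and $S\le3(C_1+C_2+C_4)$.*

*Proof.* For the PS location $p$, set $s_p=1$, $x_{jrp}=q^{jr}/D^j$, $x_{0rp}=g^r/\sum_{r'}g^{r'}$ and $o_{rp}=\max_jx_{jrp}$. The entries for other $p$ are zero. The terms involving $d$ total at most $C_1+2C_4$. Also $\sum_jw_jx_{jr}+o_r\le3y^r$.

Set $\zeta_k^r=1$ if the discounted branch of $F_k^r$ applies to the placement, and $\zeta_k^r=0$ otherwise. Each $\pi_k^r$ is then constant on $(0,1]$, and the remaining terms total at most $3C_2$. ∎

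Let $\mathrm{kl}(u,u')=u\ln(u/u')-u+u'$, and define
$$\mathcal D(v\|v')=\sum_{i,r}c_i\,\mathrm{kl}(v_{ir}+\epsilon,v'_{ir}+\epsilon),\qquad \|v\|=\sum_{i,r}c_i|v_{ir}| .$$

**Algorithm 1** (slot $t$; initially $v(0)=0$).

1. Minimize $S+\mathcal D(v\|v(t-1))/\eta$ subject to (2). Let $S(t)$ and $v(t)$ be the resulting values.
2. Put $\tilde v(t)=(v(t)-2\epsilon)^+$, and interpolate $\tilde v$ linearly between slots.
3. Let $\hat v_{ir}(t)$ be the multiple of $\epsilon$ most recently visited by $\tilde v_{ir}$.

Each coordinate satisfies $|\hat v-\tilde v|<\epsilon$, and $\hat v=0$ when $\tilde v=0$. Hence
$$v-3\epsilon\le\hat v\le v.\tag{3}$$
The total variation of $\hat v$ is at most that of $\tilde v$.

### 4.2 Competitive Analysis

**Theorem 2.** *Algorithm 1 satisfies*
$$\sum_tS(t)\le3\,\mathrm{OPT},\qquad\sum_t\|\hat v(t)-\hat v(t-1)\|\le12\eta\,\mathrm{OPT}.$$

*Proof.* Append an empty slot $T+1$. Write $u=v(t)+\epsilon$, $u'=v(t-1)+\epsilon$ and $\mathcal D_t=\mathcal D(v(t)\|v(t-1))$. By first-order optimality, every feasible point with cost $S'$ and deployment $v'$ satisfies
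$$S(t)\le S'+\frac1\eta\sum_{i,r}c_i\big(v'_{ir}-v_{ir}(t)\big)\ln\frac{u_{ir}}{u'_{ir}}.\tag{4}$$

*Step 1: slot costs.* Apply Lemma 1 to the optimum, obtaining $S^*(t)$ and $v^*(t)$. The identity $(z-u)\ln(u/u')=\mathrm{kl}(z,u')-\mathrm{kl}(z,u)-\mathrm{kl}(u,u')$ turns (4) into
$$S(t)+\frac{\mathcal D_t}\eta\le S^*(t)+\frac{\mathcal D(v^*(t)\|v(t-1))-\mathcal D(v^*(t)\|v(t))}\eta.\tag{5}$$
On $[\epsilon,1+\epsilon]^2$, the function kl is $\eta$-Lipschitz in its first argument. Therefore
$$\mathcal D(v^*(t)\|v(t-1))\le\mathcal D(v^*(t-1)\|v(t-1))+\eta\|v^*(t)-v^*(t-1)\|.$$
The total variation of $v^*$ is twice the optimum's deployment cost. Summing (5) gives
$$\sum_t\big(S(t)+\mathcal D_t/\eta\big)\le3\,\mathrm{OPT}.\tag{6}$$

*Step 2: movement.* Let $\mathcal X$ be the set of coordinates with $\epsilon\le v(t)<v(t-1)$. Multiply these coordinates, and all of $\zeta$, by $1+\tau$ for a small $\tau>0$. The point stays feasible. By monotonicity and homogeneity, $S$ grows by a factor of at most $1+\tau$. So (4) gives
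$$\sum_{\mathcal X}c_iv_{ir}(t)\ln(u'_{ir}/u_{ir})\le\eta S(t).$$
A coordinate in $\mathcal X$ decreases by
$$u'-u=\mathrm{kl}(u,u')+u\ln(u'/u)\le\mathrm{kl}(u,u')+2v(t)\ln(u'/u).$$
Any other decreasing coordinate has $u<2\epsilon$. Since $\ln z\le z/2+\ln2-1$, it satisfies
$$2\,\mathrm{kl}(u,u')\ge u'-2u\ln2\ge v(t-1)-2\epsilon .$$
Combining the two cases,
$$\big\|(\tilde v(t-1)-\tilde v(t))^+\big\|\le2\mathcal D_t+2\eta S(t).\tag{7}$$
The vector $\tilde v$ starts and ends at zero, so its variation is twice its total decrease. Now (6) and (7) finish the proof. ∎

*Finite precision.* We may restrict to $\zeta\le1$ without changing the minimum. The ellipsoid method [19] then finds a feasible point within $2^{-b}$ of the minimum in time polynomial in $b$ and the input size. The regularizer is strongly convex in $v$, so $v(t)$, and hence $S(t)$, are close to their exact values. Both sides of (5) and (7) are Lipschitz in these values. Thus polynomially many bits in the input size and $\log t$ make each inequality hold within $c_1/t^2$, where job 1 arrives first. Since $c_1\le\mathrm{OPT}$, only the constants in Theorem 2 change.

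## 5 A Randomized Rounding Algorithm with Shared Clocks

Whenever rule B is in force, we assume that $d$ is metric.

### 5.1 Algorithm Design

Fix a job $i$ and a slot. The *mass* of a nonnegative vector or matrix is the sum of its entries. We write $\xi_{r\cdot}$ and $\xi_{\cdot p}$ for row and column sums.

**Step 1: Reduction to one pair.** We first arrange that only one group of workers depends on the exact PS location. A *plan* consists of:

- a center $z$, a ball $Z=\{r:d^{zr}\le\gamma\}$, and weights $\rho_r\ge0$ given by a nondecreasing function of $d^{zr}$;
- a set $J\subseteq[R]$ of tasks, vectors $\alpha_j\ge0$ of mass $1/4$ for $j\in J$, and a vector $0\le o'\le v$ with $\alpha_j\le o'$;
- an integer $U\ge0$, and a matrix $\xi\ge0$ of mass $1/4$ supported on $Z\times Z$, with $\xi_{r\cdot},\xi_{\cdot r}\le v_r$.

A *selection* is a DC $r_j$ for each $j\in J$, together with a pair $(r_0,p)\in Z\times Z$. It defines the following placement. The data of $j\in J$ go to $r_j$, and each DC $r$ gets $\lceil\sum_{j\in J:r_j=r}w_j\rceil$ workers for them. Another $U$ workers at $r_0$ receive all remaining data. The PS is at $p$. Under rule A we link these $U$ workers, and under rule B we link all workers.

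**Lemma 2.** *One can compute in polynomial time a plan for which every selection satisfies the flow, capacity and linking constraints, with network cost at most*
$$36S_i+\sum_{j\in J}(D^jd^{jr_j}+w_j\rho_{r_j})+\sum_{r\in\{r_j:j\in J\}}\rho_r+UBd^{r_0p}.\tag{8}$$
*Moreover, with $\chi=1$,*
$$X:=\sum_{j\in J}\sum_r\big[(D^jd^{jr}+w_j\rho_r)\alpha_{jr}+w_j\bar f_r^n(\alpha_{jr})\big]+\sum_r\big[\rho_ro'_r+\bar f_r^n(o'_r)\big]\le8S_i,$$
$$Y:=UB\sum_{r,p}d^{rp}\xi_{rp}+\sum_r\big[U\bar f_r^n(\xi_{r\cdot})+\bar f_r^m(\xi_{\cdot r})\big]\le\chi S_i .$$
*If $\mu<\infty$, one can instead make $\xi$ diagonal, with $\chi=1+\mu$.*

*Proof. Rule A.* Let $J$ contain all tasks except 0. Take $Z=[R]$, $\rho=0$, $\alpha_{jr}=x_{jr}/4$, $o'=o$ and $U=\varpi$. Take $\xi_{rp}=x_{0rp}/4$, or $\xi=\operatorname{diag}(s)/4$ if $\varpi=0$. The bounds follow from the definition of $S_i$.

*Rule B.* Let $\Delta$ be the least radius of a closed ball of $s$-mass at least $1/2$, and let $z$ be its center. Put
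$$Z=\{r:d^{zr}\le2\Delta\},\qquad \Delta_r=d^{zr}+2\Delta,\qquad \rho_r=B\Delta_r .$$
Every point of $Z$ is within distance $\Delta_r$ of $r$. For every DC $j$,
$$s\big(\{p:d^{jp}\ge\Delta_j/4\}\big)\ge1/2.\tag{9}$$
Indeed, if $d^{zj}\le2\Delta$, then $\Delta_j/4\le\Delta$, and (9) follows from the minimality of $\Delta$. Otherwise, every $p$ with $d^{zp}\le\Delta$ has $d^{jp}\ge d^{zj}/2\ge\Delta_j/4$.

Call a pair $(r,p)$ *long* if $\Delta_r\le8d^{rp}$, and *short* otherwise. Each $x_j=(x_{jrp})$ is a probability distribution on pairs, with second marginal $s$. Let $J$ contain the tasks that give mass at least $1/4$ to long pairs.

For $j\in J$, let $\alpha_j$ be the first marginal of the long part of $x_j$, scaled down to mass $1/4$. Let $o'_r=\sum_{p:(r,p)\text{ long}}o_{rp}$. On long pairs $\rho_r\le8Bd^{rp}$, so $X\le8S_i$.

Now consider a task $j\notin J$. By (9), $x_j$ gives mass at least $1/4$ to short pairs with $d^{jp}\ge\Delta_j/4$. Such a pair satisfies
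$$\Delta_j/4\le d^{jr}+\Delta_r/8\le d^{jr}+(d^{jr}+\Delta_j)/8,$$
so $d^{jr}\ge\Delta_j/9$. Hence $\Delta_j\le36\sum_rd^{jr}x_{jr}$. Sending the data of all such tasks to any $r_0\in Z$ therefore costs at most $36S_i$. This proves (8).

The same distribution gives mass at least $1/4$ to short pairs with $d^{zp}\le\Delta$. These satisfy $8d^{rp}<\Delta_r\le d^{rp}+3\Delta$, so they lie in $Z\times Z$. Let $x'_j\le x_j$ have mass $1/4$ and be supported on such pairs. Put
$$W=\sum_{j\notin J}w_j,\qquad U=\lceil W\rceil,\qquad \xi=\frac1W\sum_{j\notin J}w_jx'_j .$$
Then $\xi_{rp}\le o_{rp}$, $\xi_{\cdot p}\le s_p$ and $W\xi\le\sum_jw_jx_j$. By convexity, $W\bar f_r^n(\xi_{r\cdot})\le\sum_jw_j\bar f_r^n(x_{jr})$. Since $U\le W+1$, we obtain $Y\le S_i$. If $W=0$, take $U=0$ and any diagonal $\xi\le\operatorname{diag}(s)$ of mass $1/4$ supported on $Z\times Z$.

*Diagonal plans.* If $U=0$, then $\xi$ is already diagonal. Otherwise replace it by $\operatorname{diag}(\xi_{r\cdot})$ and use $\bar f_r^m\le\mu\bar f_r^n$. ∎

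**Step 2: Filtering.** For $j\in J$, define
$$\varphi_j(r)=D^jd^{jr}+w_j\big(\rho_r+f_r^n(\alpha_{jr}/2)\big),\qquad\Phi_j=\sum_r\alpha_{jr}\varphi_j(r).$$
Define also
$$\varphi_0(r,p)=UBd^{rp}+Uf_r^n(\xi_{r\cdot}/2)+f_p^m(\xi_{\cdot p}/2),\qquad\Phi_0=\sum_{r,p}\xi_{rp}\varphi_0(r,p).$$
Since $xf(x/2)\le2\bar f(x)$, we have $\sum_{j\in J}\Phi_j\le2X$ and $\Phi_0\le2Y$.

From $\alpha_j$, delete the entries with $\varphi_j(r)>16\Phi_j$ or $\alpha_{jr}<6\epsilon$. From $\xi$, delete the entries with $\varphi_0(r,p)>16\Phi_0$, $\xi_{r\cdot}<6\epsilon$ or $\xi_{\cdot p}<6\epsilon$. In each case the deleted mass is at most $1/16+12\epsilon R=1/8$.

Halve what remains. This gives a diagonal matrix $\xi^j$ for each $j\in J$, and a matrix $\xi^0$. We call these matrices the *targets*. Each has mass at least $1/16$. For $6\epsilon\le x\le v_r$, (3) gives $x/2\le\hat v_r$. So all row and column sums of the targets are bounded by $\hat v$.

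**Step 3: Clocks.** Let $\operatorname{len}(\xi)=\max\{d^{rp}:\xi_{rp}>0\}$. Given $\theta\in(0,\infty]^R$ and $\lambda\ge1$, a pair $(r,p)$ *hits* $\xi$ if
$$\theta_r\le\xi_{r\cdot},\qquad\theta_p\le\xi_{\cdot p},\qquad d^{rp}\le\lambda\operatorname{len}(\xi).$$
Let $\delta=N^{-C}$, where the absolute constant $C$ is fixed in Lemma 4. We call a random $\theta$ an *$(L,\lambda)$-clock vector* for a class of matrices if:

- each $\theta_r$ has density at most $L$ on $(0,\infty)$;
- each matrix of mass at least $1/16$ in the class is hit with probability at least $1-\delta$.

**Lemma 3.** *The following clock vectors can be sampled in polynomial time.*

(a) *For diagonal matrices, $L=O(\log N)$ and $\lambda=1$.*

(b) *For all nonnegative matrices and metric $d$, $L=O(H\log R\log N)$ and $\lambda=4H$. This holds conditionally on a preliminary random choice, which determines $H\le R$ and satisfies $\mathbb EH=O(\log R)$.*

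(c) *For all nonnegative matrices and arbitrary $d$, $L=O(\sqrt{R\log N}+\log N)$ and $\lambda=1$.*

*Proof.* (a) Use independent exponential variables of rate $L=16\ln(1/\delta)$. The failure probability is at most $e^{-L/16}$.

(b) *Hubs.* Order the DCs uniformly at random. A *hub* of $r$ is a DC that comes first in some closed ball centered at $r$. Let $H_r$ be the number of hubs of $r$, and let $H=\max_rH_r$.

List the DCs by distance from $r$. Every hub is a record of the random order along this list. Position $l$ is a record with probability $1/l$, independently of the other positions. So $\mathbb E2^{H_r}\le\prod_{l\le R}(1+1/l)=R+1$. By Jensen's inequality, $\mathbb EH\le\log_2(R(R+1))$. From now on, fix the order.

Any $r$ and $p$ have a common hub within distance $2Hd^{rp}$ of both. To see this, consider the balls around $r$ of radii $2ld^{rp}$ for $l=0,\dots,H$. Two consecutive balls, say $l$ and $l+1$, have the same first element. The ball around $p$ of radius $(2l+1)d^{rp}$ lies between them, so it has this first element too.

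*Construction.* Run $Q=\lceil192\ln(1/\delta)\rceil$ independent rounds. In each round, for each DC $z$ and each $l=0,\dots,\lceil\log_2(32R)\rceil$, activate $(z,l)$ independently with probability $2^{-l}$. On activation, every DC with hub $z$ receives two fresh exponential clocks of rate $2^l$. Let $\theta_r$ be the smallest clock received by $r$, or $\infty$ if there is none. A union bound shows that its density is at most $2QH(1+\lceil\log_2(32R)\rceil)$.

*Hitting.* Scale $\xi$ down to mass $1/16$. Assign each pair in its support to a common hub as above. This splits $\xi$ into matrices $\xi^{(z)}$ of masses $\sigma_z$. The hubs with $\sigma_z\ge1/(32R)$ carry total mass at least $1/32$. For each of them, choose $l$ with $\sigma_z/2<2^{-l}\le\sigma_z$.

Suppose $(z,l)$ is activated. With probability at least $1-1/e$, some $r$ has its first clock at most $\xi^{(z)}_{r\cdot}$. Independently, and with the same probability bound, some $p$ has its second clock at most $\xi^{(z)}_{\cdot p}$. Both are then within $2H\operatorname{len}(\xi)$ of $z$, so $(r,p)$ hits $\xi$.

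Thus each of these hubs succeeds in each round with probability at least $\sigma_z/6$, independently. The failure probability is at most $e^{-Q/192}\le\delta$.

(c) Let $\theta_r=\min\{\theta'_r,\theta''_r\}$, using independent exponentials of rate
$$\Lambda=48\big(\ln(1/\delta)+\sqrt{R\ln(1/\delta)}\big).$$
Given $\xi$, put independent Poisson counts of means $\Lambda\xi_{rp}$ in its cells. We may couple them with $\theta'$ so that $\theta'_r\le\xi_{r\cdot}$ exactly when row $r$ has a positive count.

If column $p$ has a positive count and $\theta''_p\le\xi_{\cdot p}$, then $\xi$ is hit. These events are independent over $p$. They have probabilities $(1-e^{-x_p})^2$, where $x_p=\Lambda\xi_{\cdot p}$. So the failure probability is at most $\exp(-\sum_p\psi(x_p))$, where $\psi(x)=x-\ln(2-e^{-x})$.

The derivative $\psi'(x)=1-1/(2e^x-1)$ is increasing and is at least $2x/(1+2x)$. Hence $\psi$ is convex and $\psi(x)\ge\frac13\min\{x,x^2\}$. By Jensen's inequality,
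$$\sum_p\psi(x_p)\ge R\,\psi\Big(\frac\Lambda{16R}\Big)\ge\min\Big\{\frac\Lambda{48},\frac{\Lambda^2}{768R}\Big\}\ge\ln(1/\delta).\qquad∎$$

**Step 4: Fallback.** Let $G_r^\phi(u)=\sum_kF_k^r(u\phi_k)$ be the rent of $u$ copies of $\phi$ ordered alone. Integrating (1) over $[0,x]$ gives
$$x\,G_r^\phi(u)\le\sum_ke_k^r\zeta_k^r+u\bar f_r^\phi(x).\tag{10}$$
Put $\Gamma=(S_0+X+Y)/\epsilon$, and define
$$A_j=A'_j=\{r:\ G_r^n(w_j+1)\le\Gamma,\ \ D^jd^{jr}\le\Gamma,\ \ (w_j+1)\rho_r\le\Gamma\}\qquad(j\in J),$$
$$A_0=\{r\in Z:G_r^n(U)\le\Gamma\},\qquad A'_0=\{p\in Z:G_p^m(1)\le\Gamma\}.$$
For $j\in J\cup\{0\}$, call a pair $(r,p)\in A_j\times A'_j$ *acceptable for $j$* if $d^{rp}\le\lambda\operatorname{len}(\xi^j)$.

Each nonzero row or column of a target had mass at least $6\epsilon$ before filtering. By (10), the inequality $\alpha_j\le o'$, and the definitions of $X$ and $Y$, the target $\xi^j$ is supported on $A_j\times A'_j$. Hence every pair in its support is acceptable, and so is every pair that hits it.

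An *epoch* of job $i$ is a maximal run of its active slots during which $\hat v_i$ is constant.

**Algorithm 2.** Draw $\theta$ once. In each slot, do the following for each active job $i$.

1. Compute the plan and the targets. Put $V_i^0=\{r:\theta_r\le\hat v_{ir}\}$.
2. If some target has no acceptable pair in $V_i^0\times V_i^0$, raise an *alarm* that lasts until the epoch ends.
3. Set $V_i=\{r:\hat v_{ir}>0\}$ during an alarm, and $V_i=V_i^0$ otherwise.
4. If every target is hit, choose a hitting pair for each, and call the job *regular* in this slot. Otherwise choose an acceptable pair in $V_i\times V_i$ for each.
5. For $j\in J$, let $r_j$ be the first member of its pair. Let $(r_0,p)$ be the pair for $\xi^0$. Use the placement defined by this selection.

Hitting pairs lie in $V_i^0\subseteq V_i$. During an alarm, $V_i\times V_i$ contains the support of every target. So line 4 is always possible, and the placement is always feasible.

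### 5.2 Rounding Loss Analysis

The targets and epochs depend only on the input. In case (b) of Lemma 3, we condition on the order of the DCs, so that $L$ and $\lambda$ are fixed.

**Lemma 4.** *For a large enough absolute constant $C$, each epoch, whatever its length, has an alarm with probability at most $\epsilon/(R^2I)$.*

*Proof.* Fix the job. Let $\mathcal F$ consist of all sublevel sets in $[R]$ of the functions
$$r\mapsto G_r^n(u)\ \ (u\ge0),\qquad r\mapsto G_r^m(1),\qquad r\mapsto d^{jr}\ \ (j\in[R]).$$
The $R$ functions $u\mapsto G_r^n(u)$ have at most $RK$ breakpoints in total. Between consecutive breakpoints they are affine, so their order changes at no more than $R^2$ points. They therefore induce $O(KR^3)$ weak orders of the DCs, and $|\mathcal F|=O(KR^4)$.

Each $A_j$ and $A'_j$ is an intersection of at most three members of $\mathcal F$. Also, $\operatorname{len}(\xi^j)$ takes at most $R^2$ values. So over all slots there are at most $M=|\mathcal F|^6R^2=N^{O(1)}$ different sets of acceptable pairs.

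For each such set that occurs in the epoch, fix the first target that produces it. If this target is hit, the set contains a pair in $V_i^0\times V_i^0$. This stays true throughout the epoch, since $V_i^0$ does not change. An alarm therefore has probability at most $M\delta$. Choose $C$ so that $M\delta\le\epsilon/(R^2I)$. ∎

**Theorem 3.** *Suppose $\theta$ is an $(L,\lambda)$-clock vector for the targets, with $L\ge1$ and $\lambda\le4R$. Then Algorithm 2 satisfies*
$$\mathbb E\,[C_1(t)+C_2(t)+C_4(t)]=O(L+\lambda\chi)\,S(t),\qquad \mathbb E\sum_tC_3(t)\le(L+1)\sum_t\|\hat v(t)-\hat v(t-1)\| .$$

*Proof.* Fix a slot. By subadditivity, we may split the resource usage into two parts and price them separately. The *shared* part consists of the workers and PSs of regular jobs, and the images on the sets $V_i^0$. We price it by (1), using $\theta_r$ at DC $r$. We price the rest by the functions $G$.

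*Shared part.* The terms $e_k^r\mathbf 1[\theta_r\le\zeta_k^r]$ are paid once for all jobs together. Their expected total is at most $LS_0$. Since $\hat v\le v$, the images of job $i$ cost at most $L\sum_r\bar f_r^h(v_r)\le LS_i$ in expectation.

Consider a regular job. Apply (8) and $\lceil w\rceil\le w+1$. Its network cost, together with the charges for its workers and PS, is at most
$$36S_i+\sum_{j\in J}\varphi_j(r_j)+\sum_r\mathbf 1[\theta_r\le o'_r]\big(\rho_r+f_r^n(\theta_r)\big)+\big[UBd^{r_0p}+Uf_{r_0}^n(\theta_{r_0})+f_p^m(\theta_p)\big].$$
Here we used $\theta_{r_j}\le\alpha_{jr_j}/2\le o'_{r_j}$ and the monotonicity of $f$. The first sum is at most $16\sum_{j\in J}\Phi_j\le32X$. The second has expectation at most $LX$.

Row $r_0$ and column $p$ each contain an entry that survived filtering. So the last two terms in the bracket are each at most $16\Phi_0$. Filtering also gives $UB\operatorname{len}(\xi^0)\le16\Phi_0$. The bracket is therefore at most $32(\lambda+2)Y$. By Lemma 2, the expected contribution of the job is $O(L+\lambda\chi)S_i$.

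*Irregular jobs.* A job is irregular with probability at most $(R+1)\delta$. It then uses acceptable pairs. Since $UB\operatorname{len}(\xi^0)\le32Y\le\Gamma$, its network cost and the rent of its workers and PS total at most
$$36S_i+(3R+\lambda+2)\Gamma=O(R^2\chi)\,S(t).$$
We have $\delta\le1/(R^3I)$. So the expected total over all jobs is $O(\chi)S(t)$.

*Images during alarms.* If $\hat v_r>0$, then $v_r\ge\epsilon$. By (10), the images of one job cost at most $S(t)/\epsilon$. By Lemma 4, the expected total over all jobs is at most $S(t)$. This proves the first bound.

*Deployment.* A DC enters $V_i$ only when it enters $V_i^0$, or in the first alarm slot of an epoch. The first event has probability at most $L(\hat v_{ir}(t)-\hat v_{ir}(t-1))^+$. An alarm costs at most $Rc_i$, so by Lemma 4 its expected cost is at most $\epsilon c_i$ per epoch.

Every epoch begins with a change of at least $\epsilon$ in some coordinate of $\hat v_i$. This includes the first epoch, because $\xi^0$ has positive mass. Summing proves the second bound. ∎

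### 5.3 Analysis of the Complete Algorithm

The complete algorithm runs Algorithm 1 and then Algorithm 2 in every slot.

**Theorem 4.** *Let $N=RKI$. Under rule A, for any $h\ge0$, there are randomized online algorithms that take polynomial time per slot and have the following competitive ratios against an oblivious adversary:*

(a) *$O(\log R\log N+\mu)$, for arbitrary $d$ and finite $\mu$;*

(b) *$O(\log^3R\log N)$, for metric $d$ and arbitrary $\mu$;*

(c) *$O\big(\log R\,(\sqrt{R\log N}+\log N)\big)$, for arbitrary $d$ and $\mu$.*

*If $d$ is metric, all three bounds also hold under rule B.*

*Proof.* By Theorems 2 and 3, the expected cost is $O(L\log R+\lambda\chi)\,\mathrm{OPT}$.

For (a), use diagonal plans, so that $\chi=1+\mu$, together with Lemma 3(a). For (b) and (c), use plans with $\chi=1$ and the corresponding part of Lemma 3. In (b), the ratio conditional on the order is $O(H\log^2R\log N)$, and $\mathbb EH=O(\log R)$.

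Sec. 4.2 bounds the running time of Algorithm 1. Algorithm 2 examines $R^2$ pairs for each of at most $R+1$ targets per job. ∎

The prose of [1], unlike its program, lets an image disappear as soon as a DC hosts no worker or PS of the job. Under that reading we obtain a weaker statement, with one price parameter.

**Corollary 1.** *Suppose that $h=0$, that $V_i$ must equal the set of DCs occupied by job $i$, and that every active job has some data in every slot. Then the bounds of Theorem 4 hold after multiplication by $2+\nu$, where $\nu$ is any number such that $\sum_kn_{ik}a_k^r\le\nu\sum_kn_{ik}b_k^{r'}$ for all $i,r,r'$.*

*Proof.* Run the algorithm with $h=n$, and realize each image as an idle, unlinked worker. This meets the new requirement at the same cost.

Conversely, take an optimal solution under the new requirement and charge it for images with $h=n$. The images at DCs with a worker at most double the usage, and hence the rent. Each job has at most one other image, at its PS location $p$. That image adds at most $\sum_kn_{ik}a_k^p\le\nu\sum_kn_{ik}b_k^{r'}$, where $r'$ hosts one of the job's workers. Since $F_k^r(u)\ge b_k^ru$, these additions total at most $\nu$ times the original rent. ∎

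## 6 Concluding Remarks

The brokerage program of [1] admits competitive ratios independent of prices, data volumes and the horizon. They are polylogarithmic when PS demands are bounded relative to worker demands, or when transfer prices are metric. By Theorem 1(ii), one cannot drop both assumptions and keep a polylogarithmic ratio in polynomial time, under the complexity assumption stated there.

Three questions remain open here. For metric prices and unbounded $\mu$, about two logarithmic factors separate our bounds. We give no guarantee for rule B with non-metric prices. Finally, we do not know whether the factor $\nu$ in Corollary 1 is necessary.

## References

[1] X. Li, R. Zhou, L. Jiao, C. Wu, Y. Deng, and Z. Li, "Online placement and scaling of geo-distributed machine learning jobs via volume-discounting brokerage," *IEEE Trans. Parallel Distrib. Syst.*, vol. 31, no. 4, pp. 948–966, 2020.

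[2] M. Yu, J. Liu, C. Wu, B. Ji, and E. S. Bentley, "Toward efficient online scheduling for distributed machine learning systems," *IEEE Trans. Netw. Sci. Eng.*, 2022.

[3] R. Zhou, J. Pang, Q. Zhang, C. Wu, L. Jiao, Y. Zhong, and Z. Li, "Online scheduling algorithm for heterogeneous distributed machine learning jobs," *IEEE Trans. Cloud Comput.*, 2023.

[4] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor, "The online set cover problem," *SIAM J. Comput.*, 2009.

[5] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor, "A general approach to online network optimization problems," *ACM Trans. Algorithms*, 2006.

[6] M. Bienkowski, B. Feldkord, and P. Schmidt, "A nearly optimal deterministic online algorithm for non-metric facility location," arXiv:2007.07025.

[7] N. Buchbinder, S. Chen, and J. Naor, "Competitive analysis via regularization," in *Proc. SODA*, 2014.

[8] I. Doron-Arad and J. Naor, "A tight $\tilde\Omega(\sqrt m)$ information-theoretic lower bound for randomized online set cover," arXiv:2609.12183, 2026.

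[9] R. Levin, "An $\tilde\Omega(\log n\log m)$ information-theoretic lower bound for randomized online set cover," arXiv:2609.20610, 2026.

[10] S. Bubeck, M. B. Cohen, J. R. Lee, Y. T. Lee, and A. Mądry, "$k$-server via multiscale entropic regularization," in *Proc. STOC*, 2018.

[11] C. Chekuri and A. Ene, "Submodular cost allocation problem and applications," in *Proc. ICALP*, 2011.

[12] H.-C. An, A. Norouzi-Fard, and O. Svensson, "Dynamic facility location via exponential clocks," *ACM Trans. Algorithms*, 2017.

[13] J.-H. Lin and J. S. Vitter, "$\epsilon$-approximations with minimum packing constraint violation," in *Proc. STOC*, 1992.

[14] M. Charikar, M. Hajiaghayi, and H. Karloff, "Improved approximation algorithms for label cover problems," *Algorithmica*, 2011.

[15] E. Cohen, "Size-estimation framework with applications to transitive closure and reachability," *J. Comput. Syst. Sci.*, 1997.

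[16] M. Thorup and U. Zwick, "Approximate distance oracles," *J. ACM*, 2005.

[17] C. Chekuri, G. Even, A. Gupta, and D. Segev, "Set connectivity problems in undirected graphs and the directed Steiner network problem," *ACM Trans. Algorithms*, 2011.

[18] G. Kortsarz, "On the hardness of approximating spanners," *Algorithmica*, 2001.

[19] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
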